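# The Primal-Dual Douglas-Rachford Method with a Large Random Adjoint Mismatch: A Sharp Dimension-Free Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for splitting methods with a mismatched adjoint usually require strong convexity to dominate the operator norm of the mismatch. We show that for a Gaussian mismatch neither this norm nor strong convexity of the regularizer is decisive. The relevant number $\kappa$ is the size of the entries of the mismatch, times the Gaussian width of the admissible set, divided by the data residual. For $\kappa<1$ the expected number of fixed points is at most $1-6\log(1-\kappa)$, for every convex regularizer, every forward operator and every dimension. For $\kappa>1$ no such bound exists. For least-squares data terms we prove that the primal-dual Douglas-Rachford method converges linearly from every starting point, with a failure probability that involves the decay of the singular values of the forward operator but not the dimension. Local linear convergence needs no decay. For tomography with a total variation constraint, this covers mismatches whose norm tends to infinity with the resolution.

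## 1 Motivation

Let $X=\mathbb R^n$ and $Y=\mathbb R^m$, let $G$ and $F$ be proper, convex and lower semicontinuous, and let $A:X\to Y$ be linear. We consider
$$\min_{x\in X}\ \Phi(x):=G(x)+F(Ax).\tag{1}$$
If only a substitute $V^*$ for $A^*$ is available, the primal-dual Douglas-Rachford method [2] with $\tau>0$ and $\theta\in(0,2)$ reads
$$\begin{aligned}
x^{k+1}&=\operatorname{prox}_{\tau G}(p^k),\qquad y^{k+1}=\operatorname{prox}_{\tau F^*}(q^k),\\
\begin{bmatrix}v^{k+1}\\ w^{k+1}\end{bmatrix}&=\begin{bmatrix}I&\tau V^*\\-\tau A&I\end{bmatrix}^{-1}\begin{bmatrix}2x^{k+1}-p^k\\2y^{k+1}-q^k\end{bmatrix},\\
p^{k+1}&=p^k+\theta(v^{k+1}-x^{k+1}),\qquad q^{k+1}=q^k+\theta(w^{k+1}-y^{k+1}).
\end{aligned}\tag{2}$$
Its stationary states correspond to the solutions of
$$0\in\partial G(\hat x)+V^*\hat y,\qquad A\hat x\in\partial F^*(\hat y),\tag{3}$$
which we call *fixed points*. Naldi and Schneppe [1] proved existence, uniqueness and linear convergence when $G$ and $F^*$ are strongly convex with
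$$\gamma_G\gamma_{F^*}>\tfrac14\|A-V\|^2,\tag{4}$$
and asked whether both functions have to be strongly convex. For other methods one assumes a condition like (4) [3], adds a quadratic term that compensates the mismatch [4, 5], or postulates a weakened form of monotonicity [6, 7].

Condition (4) guards against the worst mismatch of a given norm. The first numerical experiment in [1] uses a random one, and we ask what replaces (4) in that case. Our model is
$$V=A+\sigma W,$$
where $W$ has independent standard Gaussian entries and $\sigma$ is independent of $W$ and uniform on $(0,\sigma_0)$. Thus $\|A-V\|$ is of order $\sigma_0\sqrt{m+n}$. Unless stated otherwise, we assume the following.

**Assumption.** The set $K=\operatorname{dom}G$ is bounded, $F^*$ is $\beta$-strongly convex, and $\|\nabla F(Ax)\|\ge r>0$ for all $x\in K$.

With a standard Gaussian vector $g$ and the Gaussian width $\omega(K)=\mathbb E\sup_{x\in K}\langle g,x\rangle$, we set
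$$\kappa=\frac{\sigma_0\,\omega(K)}{\beta r}.\tag{5}$$
For $F=\frac1{2\beta}\|\cdot-b\|^2$ one can take $\beta r=\operatorname{dist}(b,AK)$, the part of the data that no admissible $x$ explains. We prove three statements.

- The expected number of fixed points is bounded uniformly over all problems and dimensions if $\kappa<1$, and unbounded if $\kappa>1$. The fixed point is unique with probability $1-O(\kappa)$ (Theorem 2.6, Example 2.7).
- For least squares, (2) converges linearly from every starting point with probability $1-O(\kappa_A)$. Here $\kappa_A$ is (5) with $\sigma_0$ replaced by $\min_{d\ge1}(d\sigma_0+\lambda_d)$, where $\lambda_d$ is the $d$-th singular value of $A$ (Theorem 3.3).
- For least squares and any $A$, local linear convergence fails with probability at most of order $\kappa$, up to a logarithm (Theorem 3.4).

The mismatch need not be small. An $\ell^1$-ball has width of order $\sqrt{\log n}$, so $\kappa$ can be small while $\|A-V\|$ is almost as large as $\sqrt n$.

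Two examples explain why we need $r>0$ and why $\sigma$ is random.

**Example 1.1.** Let $G$ be the indicator function of the unit disc in $\mathbb R^2$, $Ax=x_1$ and $F(z)=\frac12(z+1)^2$. The data are fitted exactly at $(-1,0)$, which gives a fixed point for every $V$. Whenever $V_{12}\ne0$, the point $-V^*/\|V\|$ gives a second one.

**Example 1.2.** Let $K=\{(t,x')\in\mathbb R\times\mathbb R^n:\|x'\|\le t\le1\}$, $A(t,x')=at$ and $F(z)=\frac12(z+1)^2$. Let $G=a't$ on $K$, where $0<a<a'<a(1+a)$. Fix $\sigma=2a/\sqrt n$, so that $\sigma\omega(K)/(\beta r)\to2a$ with $\beta=r=1$. The minimum of $Vx$ over the slice of $K$ at height $t$ is $tv$, where $v\to-a$ in probability. With probability tending to one we have $a'+v>0>a'+(1+a)v$. Then both $t=0$ and $t=1$ carry a fixed point, however small $a$ is.

We count fixed points with the Kac-Rice formula, as has been done for specific random vector fields [8, 9] and for empirical risks [10]. Those works compute exponential growth rates in particular models. Here the convex function is arbitrary and nonsmooth, and the new step is to control the Kac-Rice determinant by an inequality from convex geometry. That generic or random perturbations improve the conditioning of optimization problems is known [11, 12, 13, 14]. In our setting the perturbation depends on the unknown solution and also destroys monotonicity.

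Section 2 counts the fixed points and estimates their error. Section 3 proves convergence, Section 4 applies the results to tomography, and Section 5 concludes.

**Notation.** We write $\omega=\omega(K)$, $E=V-A$ and $\operatorname{rad}U=\sup_{h\in U}\|h\|$. The density of $N(0,s^2I_n)$ is $\varphi_s$. We fix a solution $x^*$ of (1) and put $y^*=\nabla F(Ax^*)$ and $\delta(\xi)=\sup_{x\in K}\langle\xi,x^*-x\rangle\ge0$, so that $\mathbb E\,\delta(g)=\omega$. The sum of the principal $k\times k$ minors of $H$ is $e_k(H)$. Constants $C,c>0$ depend at most on $\theta$.

## 2 Fixed Point Properties

### 2.1 Tilted Problems

For a *tilt* $\xi\in X$ consider the problem $\min_x\Phi(x)+\langle\xi,x\rangle$. It has a solution, and $x$ is one if and only if $-\xi\in\partial G(x)+A^*y$ with $y=\nabla F(Ax)$. Two such triples satisfy
$$\beta\|y-y'\|^2\le-\langle\xi-\xi',x-x'\rangle.\tag{6}$$
In particular $y=y(\xi)$ is determined by $\xi$. Fixed points are exactly the solutions of tilted problems with
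$$\xi=\sigma W^*y(\xi).$$

**Lemma 2.1.** *There is a set $\mathcal E\subset X$ of full measure with the following property. For $\xi\in\mathcal E$ the tilted problem has a unique solution $x(\xi)$, and there are matrices $H=H^*$ and $M$ such that all solutions for tilts $\xi'\to\xi$ satisfy*
$$x'=x(\xi)-H(\xi'-\xi)+o(\|\xi'-\xi\|),\qquad y'=y(\xi)+M(\xi'-\xi)+o(\|\xi'-\xi\|).$$
*Moreover $\beta M^*M\preceq H$.*

*Proof.* The Lipschitz maps
$$x_z=\operatorname{prox}_\Phi(-z),\qquad \xi_z=z+x_z,\qquad y_z=\nabla F(Ax_z)$$
parametrize all triples bijectively by $z\in X$. Let $\mathcal R$ be the set where they are differentiable and $D\xi_z$ is invertible, and let $\mathcal E=\{\xi_z:z\in\mathcal R\}$. By Rademacher's theorem and the area formula [15], $\mathcal E$ has full measure.

Let $z\in\mathcal R$. A second solution for the tilt $\xi_z$ would make the map $z\mapsto\xi_z$ constant on a segment starting at $z$, which is impossible. Since $K$ is bounded and $\partial\Phi$ has closed graph, $\xi_{z'}\to\xi_z$ then forces $z'\to z$. This gives the expansions with $H=-Dx_z(D\xi_z)^{-1}$ and $M=Dy_z(D\xi_z)^{-1}$. A proximal map is a nonexpansive gradient, so $D\xi_z$ is symmetric and positive definite, and $H=(D\xi_z)^{-1}-I$ is symmetric. The last claim follows from (6). ∎

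The matrix $H$ can be arbitrarily large. We control it on average with the following inequality.

**Proposition 2.2** (McMullen [16], Vitale [17]). *Every bounded set $U\subset\mathbb R^n$ satisfies*
$$\mathbb E\exp\sup_{x\in U}\big(\langle g,x\rangle-\tfrac12\|x\|^2\big)\le\exp\omega(U).$$

**Lemma 2.3.** *For all $s,t>0$,*
$$\mathbb E\det\big(I+tH(sg)\big)\le\exp(t\omega/s),\qquad \mathbb E\operatorname{tr}H(sg)\le\omega/s.$$
*Furthermore $\int_0^\infty\mathbb E\langle g,H(sg)g\rangle\,ds\le\omega$.*

*Proof.* By (6) the Lipschitz map $z\mapsto\xi_z-tx_z$ is injective. On $\mathcal R$ its Jacobian is $\det(I+tH)\det D\xi_z$. The function $f(\zeta)=\sup_{x\in K}\varphi_s(\zeta+tx)$ satisfies $\varphi_s(\xi)\le f(\xi-tx(\xi))$. The area formula gives
$$\int\varphi_s(\xi)\det(I+tH(\xi))\,d\xi\le\int f .$$
The right side is the expectation in Proposition 2.2 for $U=-(t/s)K$. This proves the first bound, and $t\to0$ gives the second.

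By (6), for any choice of solutions the function $s\mapsto\langle g,x^*-x(sg)\rangle$ is nondecreasing on $(0,\infty)$ with values in $[0,\delta(g)]$. Its derivative is $\langle g,H(sg)g\rangle$ when $sg\in\mathcal E$. Integration gives the third bound. ∎

### 2.2 Existence and Uniqueness

We compare the true model with one in which the tilt is drawn first. Define a measure $\mathbb Q$ on triples $(\sigma,\xi,W)$ as follows. The pair $(\sigma,\xi)\in(0,\sigma_0)\times\mathcal E$ has density $\sigma_0^{-1}\varphi_s(\xi)$, where $s=\sigma\|y(\xi)\|$. Given this pair, $W$ is a Gaussian matrix conditioned on $\sigma W^*y(\xi)=\xi$. Explicitly,
$$W=ug^*+\Pi W',\qquad u=\frac{y(\xi)}{\|y(\xi)\|},\quad g=\frac\xi s,\quad\Pi=I-uu^*,\tag{7}$$
with an independent standard Gaussian matrix $W'$.

Put $r_s=\max\{r,s/\sigma_0\}$, so that $\|y(\xi)\|\ge r_s$. Let $f\ge0$ be nondecreasing in its first argument. Substituting $s$ for $\sigma$ gives
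$$\int f(\sigma,s,\xi)\,d\mathbb Q\le\int_0^\infty\mathbb E f\Big(\frac s{r_s},s,sg\Big)\frac{ds}{\sigma_0r_s},\tag{8}$$
where $g$ on the right is standard Gaussian. We will also use $\int_0^\infty(\sigma_0r_s^2)^{-1}ds=2/r$. Finally, let
$$J=\det\big(I-\sigma W^*M(\xi)\big).$$

**Lemma 2.4.** *Almost surely there are finitely many fixed points, their tilts $\hat\xi$ lie in $\mathcal E$ and have $J\ne0$, and $\sum_{\hat\xi}\operatorname{sign}J=1$. For measurable $f\ge0$,*
$$\mathbb E\sum_{\hat\xi}f(\sigma,\hat\xi,W)=\int f\,|J|\,d\mathbb Q.\tag{9}$$

*Proof.* Fix $\sigma$. Fixed points correspond to the zeros of $\Psi(z)=\xi_z-\sigma W^*y_z$. Since $y_z\neq0$, we can partition $X$ into Borel sets on each of which one coordinate $(y_z)_i$ does not vanish. On such a set, fix all rows of $W$ except the $i$-th. Then $\Psi(z)=0$ is equivalent to
$$W_i=\Theta(z):=\frac{\xi_z-\sigma\sum_{j\ne i}(y_z)_jW_j}{\sigma(y_z)_i}.$$
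The map $\Theta$ is locally Lipschitz, and $D\Theta=D\Psi/(\sigma(y_z)_i)$ at $W_i=\Theta(z)$. Apply the area formula to $\Theta$, weighted by the density of $W_i$, and average over the other rows. For measurable $\tilde f\ge0$ this yields
$$\mathbb E\sum_{\Psi(z)=0}\tilde f(z,W)=\int\varphi_{\sigma\|y_z\|}(\xi_z)\,\mathbb E\big[\tilde f\,|\det D\Psi(z)|\ \big|\ \sigma W^*y_z=\xi_z\big]\,dz .$$

By (6), $\ker D\xi_z\subset\ker Dy_z$. Hence $\det D\Psi=0$ almost everywhere outside $\mathcal R$, while $\det D\Psi=J\det D\xi_z$ on $\mathcal R$. So almost surely no zero lies outside $\mathcal R$ or has $J=0$. Changing variables from $z$ to $\xi_z$ and averaging over $\sigma$ gives (9).

The map $\Psi$ is a bounded continuous perturbation of the identity. It has Brouwer degree one and a compact zero set. Each zero is isolated with local degree $\operatorname{sign}J$, which proves the remaining claims. ∎

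To estimate $J$, we introduce
$$\varrho=\frac{\sigma^2}\beta\langle g,Hg\rangle,\qquad S=\sum_{k\ge0}k!\Big(\frac{\sigma^2}\beta\Big)^ke_k(H)=\int_0^\infty e^{-t}\det\Big(I+\frac{t\sigma^2}\beta H\Big)dt.$$

**Lemma 2.5.** *Under $\mathbb Q$ and given $(\sigma,\xi)$,*
$$\mathbb E\,(|J-1|-1)_+\le\varrho+S-1\qquad\text{and}\qquad\mathbb EJ\ge\tfrac12(1-\varrho).$$

*Proof.* Choose orthonormal bases of $Y$ and $X$ that start with $u$ and $g/\|g\|$. The first row of $W$ is then $(\|g\|,0,\dots,0)$, and the other rows are standard Gaussian. By the Cauchy-Binet formula,
$$J=\sum_{|\mathcal I|=|\mathcal J|}(-\sigma)^{|\mathcal I|}\det M_{\mathcal I\mathcal J}\det W_{\mathcal I\mathcal J}.\tag{10}$$
Distinct minors of a standard Gaussian matrix are orthogonal in $L^2$, as one sees by changing the sign of a row or column. A minor of order $k$ has second moment $k!$.

Write $J=1+J_0+J_1$, where $J_1$ collects the terms with $1\in\mathcal I$. Then
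$$\mathbb EJ_0^2\le\sum_{k\ge1}k!\,\sigma^{2k}e_k(M^*M)\le S-1.$$
A term of $J_1$ vanishes unless $1\in\mathcal J$. In that case $\det W_{\mathcal I\mathcal J}$ is $\|g\|$ times a Gaussian minor of order $|\mathcal J|-1$. Cauchy-Binet and Fischer's determinant inequality give
$$\mathbb EJ_1^2\le\sigma^2\|g\|^2\sum_{k\ge0}k!\,\sigma^{2k}\!\!\sum_{\substack{|\mathcal J|=k+1\\1\in\mathcal J}}\!\!\det(M^*M)_{\mathcal J\mathcal J}\le\sigma^2\|Mg\|^2\sum_{k\ge0}k!\,\sigma^{2k}e_k(M^*M)\le\varrho S.$$

Since $(|t|-\frac12)_+\le\min\{t^2/2,|t|\}$, we obtain
$$\mathbb E(|J-1|-1)_+\le\tfrac12(S-1)+\min\{\tfrac12\varrho S,\sqrt{\varrho S}\}.$$
The minimum is at most $\varrho$ if $S\le2$. Otherwise it is at most $\sqrt{2\varrho(S-1)}\le\varrho+\frac12(S-1)$. Finally, (10) gives $\mathbb EJ=1-\sigma\langle u,Mg\rangle\ge1-\sqrt\varrho\ge\frac12(1-\varrho)$. ∎

**Theorem 2.6.** *Let $\kappa<1$ and $L_\kappa=-\log(1-\kappa)$. The number $N$ of fixed points is almost surely odd, and*
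$$\mathbb EN\le1+6L_\kappa,\qquad\mathbb P(N=1)\ge1-3L_\kappa.$$
*Moreover, $\mathbb Q$ has total mass at most $3$, and every measurable set $B$ of triples satisfies*
$$\mathbb P\big((\sigma,\hat\xi,W)\in B\text{ for some fixed point}\big)\le2\,\mathbb Q(B)+3L_\kappa.\tag{11}$$

*Proof.* We have $s^2/r_s^3\le\sigma_0^2/r$, so (8) and Lemma 2.3 give
$$\int\varrho\,d\mathbb Q\le\frac{\sigma_0}{\beta r}\int_0^\infty\mathbb E\langle g,H(sg)g\rangle\,ds\le\kappa.\tag{12}$$
For $\sigma=s/r_s$ and $\xi=sg$, Lemma 2.3 and the integral form of $S$ give $\mathbb ES\le(1-\kappa_s)^{-1}$, where
$$\kappa_s=\frac{s\omega}{\beta r_s^2}=\kappa\min\{t,1/t\},\qquad t=\frac s{\sigma_0r}.$$
Therefore
$$\int(S-1)\,d\mathbb Q\le\sum_{k\ge1}\kappa^k\int_0^\infty\frac{\min\{t,1/t\}^k}{\max\{1,t\}}\,dt=\sum_{k\ge1}\kappa^k\Big(\frac1{k+1}+\frac1k\Big)\le2L_\kappa.$$
Lemma 2.5 now yields $\int(|J-1|-1)_+\,d\mathbb Q\le3L_\kappa$.

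By Lemma 2.4, $N=1+2N_-$, where $N_-$ counts the fixed points with $J<0$. Both the negative part $J_-$ and $|J|-2$ are at most $(|J-1|-1)_+$. Thus (9) gives $\mathbb EN_-\le3L_\kappa$ and (11). Lemma 2.4 also gives $\int J\,d\mathbb Q=1$. Integrating $1\le2\,\mathbb EJ+\varrho$ then bounds the total mass by $2+\kappa$. ∎

The threshold $\kappa=1$ is sharp already for box-constrained least squares.

**Example 2.7.** Let $G$ be the indicator function of $[-1,1]^n$, $Ax=(x,0)\in\mathbb R^{n+1}$ and $F=\frac12\|\cdot+(0,r)\|^2$. Then $\beta=1$ and $\omega=n\sqrt{2/\pi}$. Fix $\kappa$ and $\sigma_0$, and set $r=\sigma_0\omega/\kappa$.

Here $x(\xi)$ is the projection of $-\xi$ onto the box, and $y(\xi)=(x(\xi),r)$. If $\mathcal J=\{j:|\xi_j|<1\}$ has $k$ elements, then
$$J=\det(I_k+\sigma W_{\mathcal J\mathcal J}),\qquad s^2=\sigma^2(r^2+n-k+\|\xi_{\mathcal J}\|^2).$$
Let $n\to\infty$ with $\sigma$ and $k$ fixed, and put $\kappa'=\kappa\sigma/\sigma_0$. Since $s$ depends only on $\xi_{\mathcal J}$ and $s\sim\sigma r$, the integral of $\varphi_s(\xi)$ over $\{|\mathcal J|=k\}$ tends to $e^{-\lambda}\lambda^k/k!$ with $\lambda=\kappa'/\sigma^2$. By (7), $W_{\mathcal J\mathcal J}$ tends to a standard Gaussian $k\times k$ matrix $W^{(k)}$.

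The formula of Edelman, Kostlan and Shub [18, Sec. 4], with one nonnegative term dropped, gives
$$\mathbb E|\det(I_k+\sigma W^{(k)})|\ge\sigma^k\,\mathbb E|g_1|^k\,\exp\big(\tfrac1{2\sigma^2}\big)\,\mathbb P(P_1<k),$$
where $P_1$ is Poisson with mean $\sigma^{-2}$. We sum over $k=2j$ and use $\mathbb Eg_1^{2j}=(2j)!/(2^jj!)$. By (9) and Fatou's lemma,
$$\liminf_{n\to\infty}\mathbb EN\ge\frac1{\sigma_0}\int_0^{\sigma_0}\exp\Big(\frac{(\kappa'-1)^2}{2\sigma^2}\Big)\,\mathbb P(P_1<2P_2)\,d\sigma,$$
where $P_2$ is an independent Poisson variable with mean $\kappa'^2/(2\sigma^2)$.

If $\kappa>1$, then $\kappa'\ge(1+\kappa)/2$ on a fixed fraction of the interval. There $\mathbb P(P_1<2P_2)\to1$ as $\sigma_0\to0$, so the right side tends to infinity. Hence **for every $\kappa>1$ the expected number of fixed points is unbounded.**

For small $\kappa$, take $\sigma_0=1$ and keep only $k=1$ in $\mathbb EN=1+2\int J_-\,d\mathbb Q$. This gives $\liminf\mathbb EN\ge1+c\kappa$, so the bound on $\mathbb EN$ also has the right order.

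### 2.3 Error Estimates

The error bound in [1, 3] is proportional to $1/\gamma_G$. The following one is finite for $\gamma_G=0$.

**Theorem 2.8.** *Let $\kappa<1$ and $t>0$. With probability at least $1-4/t-7L_\kappa$, every fixed point satisfies*
$$\max\big\{\Phi(\hat x)-\Phi(x^*),\ \beta\|\hat y-y^*\|^2\big\}\le t\,\sigma_0\,\omega\,\|y^*\|.$$

*Proof.* By optimality in the tilted problem and by (6), both quantities are at most $\delta(\hat\xi)$. We bound $\mathbb Q(\delta(\xi)>t\sigma_0\omega\|y^*\|)$ using (8), Markov's inequality and $\sigma_0r_s\ge s$. Put $s_1=2\sigma_0\|y^*\|$.

The range $s\le s_1$ contributes at most $s_1/(t\sigma_0\|y^*\|)=2/t$. If $s>s_1$, then $\|y(\xi)-y^*\|\ge s/(2\sigma_0)$, so $\delta(\xi)\ge\beta s^2/(4\sigma_0^2)$. This range contributes at most
$$\int_{s_1}^\infty\frac{4\sigma_0^2\omega}{\beta s^2}\,ds\le2\kappa.$$
The claim follows from (11). ∎

This also gives a result for penalties with unbounded domain.

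**Corollary 2.9.** *Assume only that $F^*$ is $\beta$-strongly convex, that the solution set of (1) is nonempty and bounded, and that $y^*\ne0$. Define $\kappa$ by (5) with*
$$K=\{x:\Phi(x)\le\Phi(x^*)+\beta\|y^*\|^2/8\},\qquad r=\|y^*\|/2.$$
*Then with probability at least $1-C\kappa$ exactly one fixed point has $\hat x\in K$.*

*Proof.* We may assume $\kappa\le\frac12$. The set $K$ is bounded, and $\Phi(x)-\Phi(x^*)\ge\frac\beta2\|\nabla F(Ax)-y^*\|^2$. So the restriction of $G$ to $K$ satisfies the Assumption. By Theorems 2.6 and 2.8 with $t=2/(9\kappa)$, with probability $1-C\kappa$ the restricted problem has a unique fixed point, and this point satisfies the inequality defining $K$ strictly. By convexity it solves the unrestricted tilted problem too, so it solves (3). Conversely, every solution of (3) in $K$ is a fixed point of the restricted problem. ∎

## 3 Convergence of the Primal-Dual Douglas-Rachford Method

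In this section $F=\frac1{2\beta}\|\cdot-b\|^2$ and $0<\kappa\le\frac12$, so that $L_\kappa\le2\kappa$.

### 3.1 Choice of Parameters

Multiplying $G$ and $F$ by the same positive number changes $\beta$. It does not change $\beta r$, $\kappa$ or the primal fixed points. We can therefore always arrange
$$\tau=\frac1\beta\le\min\Big\{\frac1{\|A\|},\ \frac{\sqrt\kappa}{\sigma_0\sqrt{m+n}}\Big\}.\tag{13}$$
Up to the factor $\sqrt\kappa$, the second bound corresponds to the condition $\tau<1/\|A-V\|$ of [1]. Since $\mathbb E\|W\|^2\le C(m+n)$, we have
$$\mathbb P(\tau\|E\|>t)\le C\kappa/t^2.\tag{14}$$

With (13) we have $2y^{k+1}-q^k=-\tau b$, and (2) reduces to
$$x=\operatorname{prox}_{\tau G}(p),\qquad v+\tau^2V^*(Av-b)=2x-p,\qquad p^+=p+\theta(v-x).\tag{15}$$
This is well defined if $\tau\|E\|<1$. The other variables obey $w^k=\tau(Av^k-b)$ and $y^{k+1}=y^k+\frac\theta2(w^k-y^k)$. They converge linearly as soon as $p^k$ does. A fixed point corresponds to $\hat p=\hat x-\tau V^*\hat y$.

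**Lemma 3.1.** *Let real or complex vectors satisfy*
$$p=x+\tau a,\qquad v+\tau^2A^*Av+f=2x-p,\qquad p^+=p+\theta(v-x),$$
*with $\operatorname{Re}\langle a,x\rangle\ge0$. Put $\mathcal D=\|v-x\|^2+\tau\operatorname{Re}\langle a,x\rangle+\tau^2\|Av\|^2$. Then*
$$\|p^+\|^2\le\|p\|^2-\theta(2-\theta)\mathcal D+2\theta|\langle f,v\rangle|,\qquad\|p\|\le\|v\|+3\sqrt{\mathcal D}+\|f\|.$$

*Proof.* From $\tau a=x-v-\tau^2A^*Av-f$ we get $\operatorname{Re}\langle p,v-x\rangle=-\mathcal D-\operatorname{Re}\langle f,v\rangle$. Expanding $\|p^+\|^2$ gives the first bound. The second follows from $p=v-2(v-x)-\tau^2A^*Av-f$ and $\tau\|A\|\le1$. ∎

### 3.2 Global Linear Convergence

We need a substitute for strong convexity. For $\xi\in\mathcal E$ let
$$\Gamma_\xi(x)=\Phi(x)-\Phi(x(\xi))+\langle\xi,x-x(\xi)\rangle.$$
Let $T_\xi$ be the closed convex hull of the vectors $\pm(x-x(\xi))/\sqrt{\Gamma_\xi(x)}$ with $x\in K\setminus\{x(\xi)\}$, and let $\nu_\xi$ be its support function. Quadratic growth means that $T_\xi$ is bounded. We bound its Gaussian width, using the Gaussian rotation argument of Maurey and Pisier [19].

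**Lemma 3.2.** *For $s,t>0$,*
$$\int_0^\infty\mathbb P\big(\nu_{\alpha g}(g)^2>t\big)\,d\alpha\le\frac{C\omega}t,\qquad\mathbb P\big(\omega(T_{sg})^2>t\big)\le\frac{C\omega}{st}.$$

*Proof.* For a curve $\xi(\alpha)$ put $\ell_x(\alpha)=\langle\xi(\alpha),x^*-x\rangle-\Phi(x)$ and $\chi=\sup_{x\in K}\ell_x$.

First let $\xi(\alpha)=\alpha g$. Then $\chi$ is convex, and the measure $\chi''$ has mass at most $D=\delta(g)+\delta(-g)$. By the Hardy-Littlewood maximal inequality, all $\alpha$ outside a set of length $CD/t$ satisfy $\chi''([\alpha-h,\alpha+h])\le th$ for every $h>0$. Take such an $\alpha$ with $\xi(\alpha)\in\mathcal E$, and let $\bar x=x(\xi(\alpha))$. Since $\ell_{\bar x}$ touches $\chi$ at $\alpha$,
$$\ell_x(\alpha)+h\ell_x'(\alpha)\le\chi(\alpha+h)\le\ell_{\bar x}(\alpha)+h\ell_{\bar x}'(\alpha)+th^2 .$$
In other words,
$$-h\langle\xi'(\alpha),x-\bar x\rangle\le\Gamma_{\xi(\alpha)}(x)+th^2\qquad(h\in\mathbb R,\ x\in K).\tag{16}$$
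Optimizing over $h$ gives $\nu_{\xi(\alpha)}(\xi'(\alpha))^2\le4t$. Since $\mathbb ED=2\omega$, the first claim follows.

Now let $\xi(\alpha)=s(g\cos\alpha+g'\sin\alpha)$ with an independent copy $g'$ of $g$. Put
$$D=s\big(\delta(g)+\delta(-g)+\delta(g')+\delta(-g')\big).$$
Then $|\ell_x'|$, $|\ell_x''|$ and $|\ell_x'-\ell_{\bar x}'|$ are at most $D$. Adding $D\alpha^2/2$ makes $\chi$ and all $\ell_x$ convex, and the second derivative of the new $\chi$ has mass at most $11D$ on $[-1,2\pi+1]$. The same argument gives (16) for $|h|\le1$, outside a subset of $[0,2\pi]$ of length $CD/t$. If $t\ge D$, then (16) holds trivially for $|h|>1$. If $t<D$, the length bound is trivial.

For each $\alpha$, the pair $(\xi(\alpha),\xi'(\alpha))$ has the law of $(sg,sg')$. Averaging over $\alpha$ and rescaling $t$ therefore gives
$$\mathbb P\big(\nu_{sg}(g')^2>t\big)\le C\omega/(st).$$

A symmetric set $T$ satisfies $\operatorname{rad}T\le\sqrt{\pi/2}\,\omega(T)$. The Gaussian Poincaré inequality thus bounds the variance of $\nu_\xi(g')$ by $\frac\pi2\omega(T_\xi)^2$. By the Paley-Zygmund inequality, $\nu_\xi(g')\ge\omega(T_\xi)/2$ with probability at least $1/11$. If $T_\xi$ is unbounded, then $\nu_\xi(g')=\infty$ almost surely. The second claim follows. ∎

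Let $\lambda_1\ge\lambda_2\ge\dots$ be the singular values of $A$, continued by zeros, and set
$$\mu=\min_{d\ge1}\,(d\sigma_0+\lambda_d),\qquad\kappa_A=\frac{\mu\,\omega}{\beta r}\ge\kappa.$$
For Galerkin discretizations of a compact operator, $\mu\to0$ as $\sigma_0\to0$, uniformly in the resolution.

**Theorem 3.3.** *Assume (13). With probability at least $1-C\kappa_A$, the fixed point is unique and iteration (2) converges to it linearly from every starting point, with*
$$\|p^{k+1}-\hat p\|^2\le\Big(1-\frac{\theta(2-\theta)}{72}\,\tau^2\sigma\mu\Big)\|p^k-\hat p\|^2.$$

*Proof.* For a triple $(\sigma,\xi,W)$ as in (7), and with the unit ball $\mathbb B$ of $X$, define
$$U=\{h\in\tau^{-1/2}T_\xi+\mathbb B:\ \tau\|Ah\|\le1\},\qquad U'=\tau\Pi AU,$$
$$\Omega=\tau^{-1/2}\omega(T_\xi)+\sqrt n,\qquad\eta=\tau^2\sigma\mu\,\Omega^2,\qquad Z=\tau\sigma\sup_{h\in U,\,h'\in U'}\langle Wh,h'\rangle.$$
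The set $U$ is symmetric, so $\omega(U)\le\Omega$ and $\operatorname{rad}U\le2\Omega$. With $c_0=(2-\theta)/12$, let $B$ be the set of triples that violate at least one of
$$\eta\le1,\qquad Z\le c_0,\qquad\sqrt\tau\,\sigma\,\nu_\xi(g)\le c_0.\tag{17}$$

*Step 1: $\mathbb Q(B)\le C\kappa_A$.* Fix $(\sigma,\xi)$ with $\eta\le1$, and let $d$ attain the minimum defining $\mu$. Splitting off the first $d-1$ left singular vectors of $A$ gives
$$\omega(U')\le\omega(\tau AU)\le\sqrt d+\tau\lambda_d\Omega,\qquad\operatorname{rad}U'\le1.$$
In $Z$ we may replace $W$ by $W'$. Chevet's inequality [20, Thm. 8.7.1] states that
$$\mathbb E\sup_{h\in U,\,h'\in U'}\langle W'h,h'\rangle\le C\big(\omega(U)\operatorname{rad}U'+\omega(U')\operatorname{rad}U\big).$$
Hence
$$\mathbb EZ\le C\tau\sigma\Omega(\sqrt d+\tau\lambda_d\Omega)\le C(\sqrt\eta+\eta).$$
As a function of $W'$, $Z$ is Lipschitz with constant $2\tau\sigma\Omega\le2\sqrt\eta$. Gaussian concentration gives $\mathbb EZ^4\le C\eta^2$. So the first two conditions in (17) fail on a set of measure at most $C\int\min\{1,\eta^2\}\,d\mathbb Q$.

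By (13) we have $\eta\le2\eta_1+2\kappa_A$ with $\eta_1=\tau\sigma\mu\,\omega(T_\xi)^2$. Inequality (8) and Lemma 3.2 yield
$$\mathbb Q(\eta_1>t)\le\frac{C\tau\mu\omega}t\int_0^\infty\frac{ds}{\sigma_0r_s^2}\le\frac{C\kappa_A}t.$$
Since $\mathbb Q$ has mass at most $3$, it follows that $\int\min\{1,\eta^2\}\,d\mathbb Q\le C\kappa_A$. By (8) and the first part of Lemma 3.2, the third condition fails on a set of measure at most
$$\frac{C\omega\,\tau\sigma_0^2}{\sigma_0r}=C\kappa.$$

*Step 2: contraction.* By (11) and (14), with probability at least $1-C\kappa_A$ we have $\tau\|E\|\le c_0$ and there is a fixed point that satisfies (17). For this point $\sigma\|g\|=\|E^*u\|\le\|E\|$. Thus (7) gives, for every $h\in U$,
$$\tau^2|\langle Eh,Ah\rangle|\le\tau\sigma|\langle g,h\rangle|+Z\le3c_0.\tag{18}$$

Take any $p$, and let $x,v,p^+$ be given by (15). Put $a=(p-x)/\tau\in\partial G(x)$ and $\hat a=-V^*\hat y\in\partial G(\hat x)$. Lemma 3.1 applies to the differences from the fixed point, with $f=\tau^2E^*A(v-\hat x)$. By convexity and $\tau\|A\|\le1$,
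$$\tau\Gamma_{\hat\xi}(x)=\tau\big(G(x)-G(\hat x)-\langle\hat a,x-\hat x\rangle\big)+\frac{\tau^2}2\|A(x-\hat x)\|^2\le\mathcal D .$$
Hence $v-\hat x\in\sqrt{\mathcal D}\,U$. By (18), $|\langle f,v-\hat x\rangle|\le3c_0\mathcal D$, and so
$$\|p^+-\hat p\|^2\le\|p-\hat p\|^2-\tfrac12\theta(2-\theta)\mathcal D.$$
We also have $\|f\|\le\sqrt{\mathcal D}$, which gives $\|p-\hat p\|\le(2\Omega+4)\sqrt{\mathcal D}\le6\Omega\sqrt{\mathcal D}$. Since $\eta\le1$ means $\Omega^{-2}\ge\tau^2\sigma\mu$, the stated rate follows. It excludes a second fixed point. ∎

### 3.3 Local Linear Convergence for Arbitrary Forward Operators

Without decay of the singular values, we can still bound the spectral radius of the linearized iteration. As in [21], we do so through a random characteristic function.

**Theorem 3.4.** *Assume (13). With probability at least $1-C\kappa\log\frac3{\tau\sigma_0}$, the fixed point is unique and iteration (2) converges to it linearly from all starting points in a neighborhood.*

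*Proof.* Fix $(\sigma,\xi)$ with $\xi\in\mathcal E$, and let $W$ be as in (7).

*Step 1: linearization.* The map $z\mapsto x_z-\tau(\xi_z+A^*y_z)$ is a bi-Lipschitz bijection of $X$, and $\operatorname{prox}_{\tau G}$ sends its value at $z$ to $x_z$. It is differentiable on $\mathcal R$. Hence $\operatorname{prox}_{\tau G}$ has a derivative $P$ at $\hat p$.

For $p\in\mathbb C^n$ put $x=Pp$ and $a=(p-x)/\tau$. Then $\operatorname{Re}\langle a,x\rangle\ge0$, and by Lemma 2.1 we have $x=Hh$ with $h=a+\tau A^*Ax$. For any $v$, the quantity $\mathcal D$ of Lemma 3.1 satisfies
$$\tau\langle h,Hh\rangle=\tau\operatorname{Re}\langle a,x\rangle+\tau^2\|Ax\|^2\le2\mathcal D.$$
With $Q=I+H/\tau$, the Cauchy-Schwarz inequality gives, for all $f$,
$$|\langle f,v\rangle|^2\le3\mathcal D\,\langle f,Qf\rangle,\qquad\text{and hence}\qquad\|v\|^2\le3\|Q\|\mathcal D.\tag{19}$$

Consider the linear system
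$$v+\tau^2(A^*+\sigma gu^*)Av+f=2x-p,\qquad p^+=p+\theta(v-x).\tag{20}$$
The linearization of (15) is (20) with the feedback $f=\tau^2\sigma W'^*\Pi Av$. Suppose that
$$\tau^2\sigma^2\langle g,Qg\rangle=\tau^2\sigma^2\|g\|^2+\varrho\le c\tag{21}$$
for a sufficiently small $c$. Apply Lemma 3.1 with $f+\tau^2\sigma gu^*Av$ in place of $f$. By (19) and (21), the rank-one term is absorbed by $\mathcal D$, and we get
$$\|p^+\|^2\le\|p\|^2-c\mathcal D+C\langle f,Qf\rangle,\qquad\|p\|^2\le C\|Q\|\mathcal D+C\|f\|^2.$$
With $\varepsilon=c/\|Q\|$ and adjusted constants, these combine to
$$\|p^+\|^2\le(1-2\varepsilon)\|p\|^2-c\mathcal D+C\langle f,Qf\rangle.\tag{22}$$

*Step 2: the characteristic function.* Let $|\zeta|\ge1-\varepsilon$ and impose $p^+=\zeta p$ in (20). By (22), this square system in $(p,v)$ has only the trivial solution for $f=0$. It therefore defines a rational matrix function $M_\zeta:f\mapsto\tau\Pi Av$, and (22) gives $M_\zeta^*M_\zeta\preceq CQ$. An eigenvalue $\zeta$ of the linearized iteration with $|\zeta|\ge1$ must be a zero of
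$$\Delta(\zeta)=\det(I-\tau\sigma W'^*M_\zeta).$$

Expand $\Delta=1+\sum_{k\ge1}\Delta_k$ as in (10). With $\eta=C\tau^2\sigma^2\operatorname{tr}Q$,
$$\mathbb E|\Delta_k|^2=k!\,(\tau\sigma)^{2k}e_k(M_\zeta^*M_\zeta)\le\eta^k.$$
Gaussian hypercontractivity [22, Thm. 5.10] states that $\|\Delta_k\|_{L^j}\le(j-1)^{k/2}\|\Delta_k\|_{L^2}$ for $j\ge2$. Hence $\|\Delta(\zeta)-1\|_{L^j}\le2\sqrt{j\eta}$ whenever $j\eta\le\frac1{16}$.

The function $|\Delta-1|^j$ is subharmonic on $|\zeta|\ge1-\varepsilon$, including infinity. By the Poisson formula, a zero of $\Delta$ in $|\zeta|\ge1$ forces its mean over the circle $|\zeta|=1-\varepsilon$ to be at least $\varepsilon/2$. Take $j=2+\log_2(2/\varepsilon)$. If $j\eta\le\frac1{16}$, Markov's inequality bounds the probability of such a zero by
$$\tfrac2\varepsilon(4j\eta)^{j/2}\le4j\eta.$$
In every case the probability is at most $16j\eta$.

*Step 3: integration.* Either $\tau^2\sigma^2\operatorname{tr}Q>1$ or $j\le C\log\frac3{\tau\sigma}$. Moreover $\sigma\log\frac3{\tau\sigma}$ increases on $(0,\sigma_0]$. So under (21) the conditional probability of an eigenvalue with $|\zeta|\ge1$ is at most
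$$C\log\tfrac3{\tau\sigma_0}\cdot\big(\tau^2\sigma_0^2n+\tau\sigma_0\sigma\operatorname{tr}H\big).$$
By (13), (8) and Lemma 2.3, the last factor has $\mathbb Q$-integral at most $3\kappa+2\kappa$. By (11), (12) and (14), condition (21) holds at all fixed points with probability at least $1-C\kappa$.

Theorem 2.6 now shows that, with the stated probability, the fixed point is unique and the derivative of $p\mapsto p^+$ at $\hat p$ has spectral radius less than one. In a suitable norm this derivative is a contraction, which gives local linear convergence. ∎

Theorem 3.4 also applies to the fixed point in Corollary 2.9. Indeed, $p\mapsto\Phi(\operatorname{prox}_{\tau G}(p))$ is continuous, so the restricted and unrestricted iterations agree near $\hat p$.

## 4 Computerized Tomography

Let $X$ consist of the piecewise constant images on a uniform grid of $n$ pixels in the unit square, with the $L^2$-norm. Let $A$ be a Galerkin discretization of the Radon transform, with all matrices taken in orthonormal bases. Then $\|A\|=O(1)$ and $\lambda_d=O(d^{-1/4})$ uniformly in the resolution, by the singular value decomposition in [23, Sec. IV.3]. Hence $\mu=O(\sigma_0^{1/5})$ for $\sigma_0\le1$.

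Let $G$ be the indicator function of
$$K=\{x:\ 0\le x\le1,\ \operatorname{TV}(x)\le R\}$$
with $R$ fixed. The total variation is thus kept inside $G$ and is not smoothed. The columns of the pseudoinverse of the grid's incidence matrix have norm $O(\sqrt{\log n})$ [24]. Hölder's inequality and the usual bound for a maximum of Gaussians give $\omega(K)=O(\log n)$.

Suppose that the data $b$ stay bounded and that, because of noise, $\operatorname{dist}(b,AK)$ stays bounded away from zero. Then
$$\kappa=O(\sigma_0\log n),\qquad\kappa_A=O(\sigma_0^{1/5}\log n).$$
Take $\sigma_0=(\log n)^{-6}$ and the parameters (13). By Theorem 3.3, with probability tending to one, iteration (2) converges linearly from every starting point. By Theorem 2.8, $\|A\hat x-Ax^*\|\to0$ in probability. At the same time $\gamma_G=0$, and $\|A-V\|$ is at least of order $\sqrt n/(\log n)^6$. The mismatch eventually exceeds the forward operator in norm by any given factor.

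## 5 Conclusion

For a Gaussian adjoint mismatch, the role of condition (4) is taken over by $\sigma_0\,\omega(K)<\beta r$. This threshold is sharp for the expected number of fixed points, and it involves neither the dimension nor strong convexity of $G$. Well below it, the fixed point is with high probability unique and accurate, and for least squares it is locally attracting, at the cost of a logarithmic factor. For discretized compact operators, the unmodified method converges globally under a condition that does not contain the dimension.

We have not shown global convergence for forward operators without spectral decay under smallness of $\kappa$ alone. The results also concern random mismatches only. It remains open which deterministic mismatches, such as those between two discretizations of the Radon transform, behave in the same way.

## References

[1] E. Naldi, F. Schneppe. The influence of an adjoint mismatch on the primal-dual Douglas-Rachford method. arXiv:2503.24141, 2025.

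[2] D. O'Connor, L. Vandenberghe. Primal-dual decomposition by operator splitting and applications to image deblurring. *SIAM J. Imaging Sci.* 7, 2014.

[3] D. A. Lorenz, F. Schneppe. Chambolle-Pock's primal-dual method with mismatched adjoint. *Appl. Math. Optim.* 87, 2023.

[4] Y. Dong, P. C. Hansen, M. E. Hochstenbach, N. A. B. Riis. Fixing nonconvergence of algebraic iterative reconstruction with an unmatched backprojector. *SIAM J. Sci. Comput.* 41, 2019.

[5] E. Chouzenoux, A. Contreras, J.-C. Pesquet, M. Savanier. Convergence results for primal-dual algorithms in the presence of adjoint mismatch. *SIAM J. Imaging Sci.* 16, 2023.

[6] B. Evens, P. Latafat, P. Patrinos. Convergence of the Chambolle-Pock algorithm in the absence of monotonicity. arXiv:2312.06540, 2023.

[7] J.-C. Pesquet, F. Roldán. Nonlinear forward-backward algorithm for solving non-monotone+Lipschitz inclusions with applications to adjoint mismatch problems. arXiv:2608.22687, 2026.

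[8] G. Wainrib, J. Touboul. Topological and dynamical complexity of random neural networks. *Phys. Rev. Lett.* 110, 2013.

[9] Y. V. Fyodorov, B. A. Khoruzhenko. Nonlinear analogue of the May-Wigner instability transition. *Proc. Natl. Acad. Sci. USA* 113, 2016.

[10] A. Montanari, B. Saeed. Topological trivialization in non-convex empirical risk minimization. arXiv:2602.14969, 2026.

[11] R. Beier, B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.* 35, 2006.

[12] D. Drusvyatskiy, A. D. Ioffe, A. S. Lewis. Generic minimizing behavior in semialgebraic optimization. *SIAM J. Optim.* 26, 2016.

[13] I. Anagnostides, T. Sandholm. Convergence of $\log(1/\epsilon)$ for gradient-based algorithms in zero-sum games without the condition number: a smoothed analysis. arXiv:2410.21636, 2024.

[14] D. Cortild, C. Cartis. From worst-case to smoothed complexity in continuous optimization. arXiv:2611.14282, 2026.

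[15] L. C. Evans, R. F. Gariepy. *Measure Theory and Fine Properties of Functions.* CRC Press, 1992.

[16] P. McMullen. Inequalities between intrinsic volumes. *Monatsh. Math.* 111, 1991.

[17] R. A. Vitale. The Wills functional and Gaussian processes. *Ann. Probab.* 24, 1996.

[18] A. Edelman, E. Kostlan, M. Shub. How many eigenvalues of a random matrix are real? *J. Amer. Math. Soc.* 7, 1994.

[19] G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Math. 1206, Springer, 1986.

[20] R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.

[21] C. Bordenave, D. Chafaï, D. García-Zelada. Convergence of the spectral radius of a random matrix through its characteristic polynomial. *Probab. Theory Related Fields* 182, 2022.

[22] S. Janson. *Gaussian Hilbert Spaces.* Cambridge University Press, 1997.

[23] F. Natterer. *The Mathematics of Computerized Tomography.* SIAM, 2001.

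[24] J.-C. Hütter, P. Rigollet. Optimal rates for total variation denoising. *Proc. 29th Conference on Learning Theory*, 2016.
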